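\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Debiasing active sampling: The price of design-unbiasedness in finite population inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active sampling lets a machine learning model choose the sample, and uses weights to stay unbiased when the model is wrong. We ask what exact design-unbiasedness costs when estimating the mean of a finite population with bounded outcomes. Suppose that a possibly biased strategy makes $n$ adaptive draws and never selects a unit with more than $\Lambda$ times the uniform probability. We prove that an exactly unbiased strategy with $O(\Lambda^2Ln\log^3 n)$ draws then has, on every population, variance at most the local risk of the original strategy plus $L/n^2$. The local risk is the largest mean squared error over all populations, each discounted by $L/n$ times its mean squared distance from the true one. Without a bound on $\Lambda$ the price is unbounded. For any prescribed budget we construct a model on which a stable estimator has variance zero, and whose bias is arbitrarily small on all populations. Yet no unbiased adaptive strategy within that budget, of fixed or random size, has worst-case variance on the model more than a constant factor below that of simple random sampling. For $\Lambda$ between order $\log n$ and $n/\log^2 n$, a factor $\Lambda$ in sample size is necessary up to logarithms.
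\end{abstract}

\section{Introduction}
\label{sec:intro}

Let a deterministic simulator assign an outcome $y_i\in[-1,1]$ to each of $N$ scenarios. We wish to estimate the mean
\[
\theta(y)=\frac1N\sum_{i=1}^N y_i
\]
after running only a few of them. \citet{Imberg2022} proposed active sampling for problems of this kind. A surrogate model trained on earlier runs sets the selection probabilities for later runs, and inverse probability weighting keeps the estimate of a total unbiased for every population. They argue that this independence of the model is a reason to prefer the method to model-based estimation. They also leave open that a better model-based estimator might have outperformed it. Can a stable but biased estimator achieve something that no design-unbiased strategy can?

Many methods turn a given predictor into an unbiased estimator. The basic device is the difference estimator \citep{Cassel1976}, now often combined with machine learning \citep{Breidt2017}. Exact unbiasedness with a predictor learned from the sample is obtained by splitting and Rao--Blackwellization \citep{Sande2021,Zhang2026}, or by sequential constructions \citep{Zrnic2024,Wu2026}. These methods start from predictions for the individual units, which an arbitrary estimator of $\theta$ need not provide. Randomized multilevel debiasing \citep{Rhee2015} needs no predictions, but requires a rapidly convergent sequence of estimators and a random sample size.

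Lower bounds for unbiased strategies go back to \citet{Godambe1965}, who used a superpopulation with independent outcomes. \citet{Aronow2026} recently found the minimax unbiased strategy when each outcome lies in a known interval. Outside survey sampling, removing bias is known to be costly for singular and nonparametric targets \citep{Liu1993,Derumigny2023}. The population mean is different, because a good unbiased estimator always exists. To our knowledge it has not been determined whether insisting on one sacrifices the gains available from an arbitrary model.

\paragraph{Contributions}
We answer this question for the equally weighted mean of bounded outcomes. The deciding quantity is the largest ratio $\Lambda$ between a conditional selection probability and $1/N$.

First, every strategy with bounded $\Lambda$ can be debiased (Theorem~\ref{thm:debias}). Nothing is assumed about the estimator or the population. The sample size grows by a factor $O(\Lambda^2L\log^3n)$, and the resulting variance is at most the local risk at stability level $L$ plus $L/n^2$. The proof shows that any estimator with small local risk implies an accurate surrogate for the whole population.

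Second, the price is unbounded for unrestricted designs (Theorem~\ref{thm:separation}). Arbitrarily small uniform bias can buy zero variance on a model, together with an oracle inequality off it. Exact unbiasedness on that model forfeits all but a constant factor of the gain over simple random sampling, in the worst case and up to any prescribed budget. Adaptive selection and random sample sizes do not help.

Third, for fixed sample sizes and a wide range of $\Lambda$, the factor in the first result must be at least $\Lambda$, up to logarithms (Theorem~\ref{thm:intermediate}). We do not determine its exponent, which lies between one and two.

\paragraph{Outline}
Section~\ref{sec:example} gives a motivating example and Section~\ref{sec:prelim} the definitions. Debiasing is treated in Section~\ref{sec:debias} and its limits in Section~\ref{sec:limits}. All proofs are in Appendix~\ref{app:proofs}.

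\section{Motivating example}
\label{sec:example}

Suppose that each scenario $e$ combines a few components, such as road users and sensors. Component $v$ has an unknown state $c_v=\pm1$, which other scenarios reveal directly. A working model predicts the outcome $s_e\prod_{v\in e}c_v$, where the sign $s_e$ is known. Any single prediction is cheap, because it needs only a few runs. The sum of all predictions is expensive, because it needs every component.

Now let the signs be irregular enough that the average prediction is close to zero for \emph{every} choice of states. We may then sample a few scenarios, average their residuals, and replace the average prediction by zero. The bias is negligible whether or not the model holds, and the variance is zero when it does. An exactly unbiased estimator is not allowed to drop the average prediction, however small it is. We will show that no design can track this term much better than by sampling it.

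The example relies on following a scenario to its own few components, which is a highly concentrated selection. Our first theorem shows that some such concentration is unavoidable in any example of this kind.

\section{Finite population sampling}
\label{sec:prelim}

\subsection{Strategies and designs}

A \emph{strategy} selects units one at a time, observes their outcomes and reports an estimate $T$. Each choice may depend on all earlier observations and on randomization. Expectations $\E_y$ refer to this randomization, with $y$ fixed. We write $\MSE(y)=\E_y(T-\theta(y))^2$. The strategy is \emph{design-unbiased} if $\E_yT=\theta(y)$ for all $y\in[-1,1]^N$. A \emph{model} is any nonempty set $\cF$ of populations, and
\[
d(y,z)=\frac1N\sum_{i=1}^N(y_i-z_i)^2,\qquad d(y,\cF)=\inf_{z\in\cF}d(y,z).
\]

A strategy is \emph{$\Lambda$-bounded} if, at every draw and given everything that precedes it, each unit has selection probability at most $\Lambda/N$. Simple random sampling is $1$-bounded with replacement, and $2$-bounded without replacement when $n\le N/2$. For the mean, the scheme of \citet{Imberg2022} takes $\pi_i\propto(\hat y_i^2+\hat\sigma_i^2)^{1/2}$. It is $(\sqrt2/\sigma_0)$-bounded if $|\hat y_i|\le1$ and $\sigma_0\le\hat\sigma_i\le1$. The definition puts no restriction on the estimator, which may for instance be the mean of a Gaussian process emulator.

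\subsection{Local risk}

A comparison of mean squared errors at a single population says little. The constant estimator $T=0$ is exact whenever $\theta(y)=0$, without using any data. We therefore also count errors on nearby populations. For a strategy with $n$ draws and a stability level $L\ge1$, define the \emph{local risk}
\begin{equation}
\label{eq:local}
R_L(y)=\sup_{z\in[-1,1]^N}\Bigl\{\MSE(z)-\frac Ln\,d(y,z)\Bigr\}.
\end{equation}
The discount is $L$ times the Monte Carlo cost of estimating the mean of $z-y$. For the sample mean under sampling with replacement, $\MSE(y)\le R_2(y)\le2\,\MSE(y)$. More generally, suppose that a strategy satisfies an oracle inequality
\begin{equation}
\label{eq:oracle}
\MSE(y)\le\varepsilon^2+\frac{L_0}{n}\,d(y,\cF)\qquad\text{for all }y\in[-1,1]^N.
\end{equation}
Since $d(z,\cF)\le2d(y,z)+2d(y,\cF)$, it has $R_{2L_0}(y)\le\varepsilon^2+2L_0\,d(y,\cF)/n$.

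\section{Debiasing under bounded designs}
\label{sec:debias}

\subsection{Debiasing algorithm}

Algorithm~\ref{alg:debias} is the ordinary difference estimator with a learned surrogate. The content of the theorem is that a sufficiently good learning rule exists. When $m\ge N$ a census can be used instead.

\begin{algorithm}[htb]
\caption{Debiased estimator with $m$ draws}
\label{alg:debias}
\begin{algorithmic}[1]
\STATE \textbf{Learning}: Draw a simple random sample of $\lfloor m/2\rfloor$ units without replacement. Compute predictions $\hat y\in[-1,1]^N$ by the rule of Theorem~\ref{thm:debias}.
\STATE \textbf{Sampling}: Draw $m_2=\lceil m/2\rceil$ independent uniform units $I_1,\dots,I_{m_2}$.
\STATE \textbf{Estimation}: Report $T^*=\theta(\hat y)+m_2^{-1}\sum_{t=1}^{m_2}(y_{I_t}-\hat y_{I_t})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Debiasing, $\Lambda$ bounded]
\label{thm:debias}
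There are absolute constants $C_1,C_2$ with the following property. Let $n\ge2$ and $\Lambda,L\ge1$. Consider any $\Lambda$-bounded strategy with $n$ draws and local risk $R_L$, and an integer $m$ with
\[
C_1\Lambda^2Ln\log^3n\le m<N.
\]
Then there is a randomized learning rule for Algorithm~\ref{alg:debias} such that $T^*$ is design-unbiased and, for every $y\in[-1,1]^N$,
\begin{align}
\E_y\,d(\hat y,y)&\le C_2\,\Lambda n\log n\,\Bigl(R_L(y)+\frac{L^2}{n^2}\Bigr),\label{eq:learn}\\
\Var_y(T^*)&\le R_L(y)+\frac{L}{n^2}.\label{eq:var}
\end{align}
\end{theorem}

\begin{corollary}[Oracle inequalities survive debiasing]
\label{cor:oracle}
Let $\cF$ be any model and $L_0\ge1$. If a $\Lambda$-bounded strategy with $n\ge2$ draws satisfies \eqref{eq:oracle}, then some design-unbiased strategy with $O(\Lambda^2L_0n\log^3n)$ draws satisfies
\[
\Var_y(T^*)\le\varepsilon^2+\frac{2L_0}{n}\,d(y,\cF)+\frac{2L_0}{n^2}\qquad\text{for all }y\in[-1,1]^N.
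\]
\end{corollary}

The corollary is Theorem~\ref{thm:debias} with $L=2L_0$. No bound depends on $N$ or on the complexity of $\cF$. Under simple random sampling with $L_0=O(1)$, unbiasedness thus costs at most a polylogarithmic factor in sample size and an additive $O(n^{-2})$.

\subsection{Why an estimator implies a surrogate}

Suppose that the outcomes remain uncertain after some learning. Replace a small fraction of them by plausible larger values. A stable estimator must follow the resulting change of the mean, with little added variance. It can do so only if its sample helps to tell the replaced values from the real ones. In that case one more sample reduces the uncertainty by a definite fraction. Repeating the argument gives \eqref{eq:learn}.

The closest earlier result that we know is the theorem of \citet{Klaassen1987}, that a locally asymptotically linear estimator makes its influence function estimable. Inequality~\eqref{eq:learn} is a finite-sample statement of the same spirit, without a regular model. The use of a posterior potential resembles the pinning arguments of \citet{Montanari2008} and \citet{Raghavendra2012}. The reduction of bounded adaptive designs to uniform draws is rejection sampling, as used by \citet{Haghtalab2021}.

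\section{Limits of debiasing}
\label{sec:limits}

\subsection{Model and estimator}
\label{sec:model}

We now make the example of Section~\ref{sec:example} precise. Take disjoint vertex sets $V_1,\dots,V_k$ of size $M$, with union $V$. Let $\cE$ be a family of $\Delta M$ edges, each containing one vertex of every $V_p$, such that every vertex lies in $\Delta$ edges. Assume that $2k$ divides $\Delta$. Each edge has a known sign $s_e$, and we write $\chi_e(c)=\prod_{v\in e}c_v$.

The population has one unit for each edge, and a block of $\Delta/k$ units for each vertex. Half of the units in each block carry the known sign $\sigma_i=1$, and half carry $\sigma_i=-1$. Thus $N=2\Delta M$, and half of all units are edge units. The model $\cF$ consists of the populations
\begin{equation}
\label{eq:model}
y_e=s_e\chi_e(c),\qquad y_i=\sigma_ic_v\quad(i\text{ in the block of }v),\qquad c\in\{-1,1\}^V.
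\end{equation}
The edges and signs are chosen in Lemma~\ref{lem:graph}. Algorithm~\ref{alg:residual} uses at most $(k+3)r$ units.

\begin{algorithm}[htb]
\caption{Residual estimator with $r$ replicates}
\label{alg:residual}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,r$, independently}
\STATE Draw a uniform edge $e$. For each $v\in e$, draw a uniform unit $i$ from the block of $v$ and put $\tilde c_v=\sigma_iy_i$.
\STATE Draw a uniform vertex, and one uniform unit $i_+,i_-$ from each half of its block.
\STATE Put $Z_t=\frac12\bigl(y_e-s_e\prod_{v\in e}\tilde c_v\bigr)+\frac14(y_{i_+}+y_{i_-})$.
\ENDFOR
\STATE \textbf{Output}: $T=r^{-1}\sum_tZ_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Unrestricted designs}

\begin{theorem}[No debiasing, $\Lambda$ unrestricted]
\label{thm:separation}
For all integers $n\ge11$ and $m_0\ge1$ and every $b>0$, there are a population size $N$, a model $\cF\subset\{-1,1\}^N$ and a number $\beta>0$ with the following properties.
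\begin{enumerate}
\item[(i)] A non-adaptive strategy observing at most $n$ units satisfies, for all $y\in[-1,1]^N$,
\[
|\E_yT-\theta(y)|\le b,\qquad \Var_y(T)\le\frac{1500}{n}\,d(y,\cF).
\]
\item[(ii)] Let $1\le m\le m_0$. Consider any adaptive strategy that, on every $y\in\cF$, has expected sample size at most $m$ and absolute bias at most $\beta$. Then
\[
\max_{y\in\cF}\Var_y(T)\ge\frac1{250\,m}.
\]
\end{enumerate}
In particular, (ii) holds for every design-unbiased strategy.
\end{theorem}

Simple random sampling has variance at most $1/m$. So the unbiased strategy gains at most a constant factor, even with far more observations than the biased one. The strategy in (i) satisfies \eqref{eq:oracle} with $\varepsilon=b$ and an absolute constant $L_0$. Hence Corollary~\ref{cor:oracle} fails without the bound on $\Lambda$, for any sample size that is a function of $n$ and $L_0$ and is at most a sufficiently small multiple of $n^2$. With more observations than that, simple random sampling already meets its additive term.

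Nonlinearity of the estimator is essential. If a linear estimator under a non-adaptive design has bias $\sum_ia_iy_i$, bounded by $b$ on $[-1,1]^N$, then $\sum_i|a_i|\le b$. One extra draw with probabilities proportional to $|a_i|$ removes this bias and adds at most $b^2$ to the variance.

The construction borrows from lower bounds for local refutation of random parity constraints \citep{Grigoriev2001,Schoenebeck2008}. The closure of a revealed set in an expander is used in a similar way by \citet{Benabbas2012}. The last step is a Hellinger inequality between bias and variance, of the kind studied by \citet{Derumigny2023}.

The small bias is no obstacle to valid intervals. For $r\ge2$ independent copies of a variable with range of length $3$ and sample variance $\hat v$, the sample mean is within
\[
\sqrt{2\hat v\log(4/\alpha)/r}+7\log(4/\alpha)/(r-1)
\]
of the expectation with probability at least $1-\alpha$ \citep[Theorem~4]{Maurer2009}. Adding $b$ gives an interval for $\theta$ that is valid on every population. On $\cF$ all replicates vanish, so its half-width is $b+O(1/n)$ for fixed $\alpha$. An unbiased strategy of the same size has worst-case standard deviation at least of order $n^{-1/2}$ on $\cF$, provided $n\le m_0$.

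\subsection{How many extra samples are needed?}

The same construction shows that the dependence on $\Lambda$ in Theorem~\ref{thm:debias} must be polynomial.

\begin{theorem}[Lower bound, $\Lambda$ bounded]
\label{thm:intermediate}
There is an absolute constant $C$ with the following property. Let $n,\Lambda\ge2$ be integers, put $H=\log(\Lambda n)$, and assume that $n\ge CH^2$ and $\Lambda\ge CH$. Then there are $N$, a model $\cF\subset\{-1,1\}^N$ and a $\Lambda$-bounded strategy with $n$ draws such that
\[
\MSE(y)\le\frac{3}{(\Lambda n)^2}+\frac{CH^4}{n}\,d(y,\cF)\qquad\text{for all }y\in[-1,1]^N.
\]
Every adaptive strategy that is unbiased on $\cF$ and never observes more than $m$ units, where $1\le m\le\Lambda n/(CH^3)$, has $\max_{y\in\cF}\Var_y(T)\ge1/(100m)$.
\end{theorem}

Corollary~\ref{cor:oracle} gives variance $O(H^4/n^2)$ on this model. If $\Lambda\le n/\log^2n$, the lower bound is at least of order $H^5/n^2$. In this range, and for large $n$, the number of observations needed to attain the corollary is therefore between $\Lambda n$ and $\Lambda^2n$, up to powers of $\log n$.

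\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:debias} supports the preference of \citet{Imberg2022} for design-based estimation, under a condition that can be read off the design. If selection probabilities stay within a constant multiple of uniform, no stable model-based estimator has more than a polylogarithmic advantage in sample size, down to variance of order $n^{-2}$. Our unbiased competitor uses the surrogate as a control variate. We do not show that weighting alone suffices.

Those authors also suggest that estimating a mean needs only a coarse picture of the response surface. Inequality~\eqref{eq:learn} limits how much coarser it can be. If a strategy attains local risk $1/(gn)$, then a surrogate with mean squared error $O(\Lambda\log n\,(1/g+L^2/n))$ can be learned from the sample size in Theorem~\ref{thm:debias}. In Theorem~\ref{thm:separation}, by contrast, the mean is estimated almost exactly although no good surrogate can be learned within the budget.

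The results have limitations. The learning rule comes from a minimax argument and is not claimed to be efficiently computable. The constants are large, and the model in the lower bounds is artificial. Unequal scenario weights and ratio characteristics are not covered. It remains open whether $\Lambda^2$ can be replaced by $\Lambda$, and whether any logarithmic factor is needed under simple random sampling.

\section{Conclusion}
\label{sec:conclusion}

For the mean of a bounded finite population, the price of design-unbiasedness is governed by the concentration of the design. Stable strategies with bounded selection probabilities can always be debiased, at a cost polynomial in that bound and in $\log n$ and with an additive variance of order $n^{-2}$. For unrestricted designs, removing an arbitrarily small bias can destroy all but a constant factor of the gain from a model.

\appendix

\section{Additional theoretical results and proofs}
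\label{app:proofs}

\subsection{Debiasing}

In this subsection outcomes are rescaled to $[0,1]$, which divides $d$, $\MSE$, $R_L$ and all variances by four. A \emph{Bernoulli($\lambda$) sample} contains each unit independently with probability $\lambda$. Put
\[
\lambda=1-e^{-2\Lambda n/N},\quad \nu=\lambda N,\quad \ell=\frac{2L}{n},\quad h=1+2\log n,\quad \delta_0=\frac1{1152\,\nu\ell}.
\]
For $C_1$ large, $N>m$ implies $\lambda\le1/2$ and $\Lambda n\le\nu\le2\Lambda n$. In particular $\nu\ell\ge2$ and $\delta_0\le1/2$. Let $\cX=\{0,1/n,\dots,1\}$. For random variables $\xi_i$ indexed by the units we write $\av{\xi}=N^{-1}\sum_i\E\xi_i$. We state three lemmas and then prove them.

\begin{lemma}
\label{lem:bernoulli}
There is an estimator $A(S,y_S)\in[0,1]$, based on a Bernoulli($\lambda$) sample $S$, with $\MSE_A(y)\le\MSE(y)+7/n^2$ for all $y$.
\end{lemma}

For a probability vector $f$ on $\cX$ define
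\[
\Phi(f)=\min_{c\in[0,1]}\sum_{a\in\cX}(a-c)^2f(a)\log\frac{e}{f(a)},
\]
where terms with $f(a)=0$ vanish, and let $c(f)$ be a minimizer.

\begin{lemma}
\label{lem:potential}
The function $\Phi$ is concave, and $\Var f\le\Phi(f)\le h(\Var f+2/n)$. If $g$ is a random probability vector with mean $f$, then
\[
\Phi(f)-\E\Phi(g)\ge\frac17\sum_a(a-c(f))^2f(a)\,\Prb\{g(a)<f(a)/2\}.
\]
\end{lemma}

For $x\in\cX^N$ put
\[
\rho(x)=\max_{z\in\cX^N}\{\MSE_A(z)-\ell\,d(x,z)\}\ge0.
\]
Let $x$ be random, with any prior on $\cX^N$, and let $\bar\rho=\E\rho(x)$. Let $\cG$ be the information in finitely many earlier samples. Write $f_i$ for the conditional law of $x_i$ given $\cG$, and $u=\av{\Var f}$. Let $\cP$ be a new independent Bernoulli($2\lambda$) sample, and let $f_i^+$ be the law of $x_i$ given $\cG$, $\cP$ and $x_{\cP}$.

\begin{lemma}
\label{lem:step}
If $u>u_*:=8h\nu(288\bar\rho+1152^2\ell^2)$, then
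\[
\av{\Phi(f^+)}\le\av{\Phi(f)}-\frac{\delta_0u}{224h}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bernoulli}]
Clip the original estimator to $[0,1]$. Take a sequence of independent uniform units. Accept the current unit $i$ with probability $N\pi(i)/\Lambda$, where $\pi$ is the law of the next draw of the strategy, and pass accepted units to the strategy. Each trial is accepted with conditional probability $1/\Lambda$, and an accepted unit has law $\pi$. This simulates the strategy exactly.

Now allow only an independent Poisson($2\Lambda n$) number of trials, and report $1/2$ if fewer than $n$ are accepted. That event has probability $\Prb\{\mathrm{Poisson}(2n)<n\}\le e^{-0.3n}\le7/n^2$. The set $S$ of units occurring in the allowed trials is Bernoulli($\lambda$), and only $y_S$ is used. Let $A$ be the conditional expectation of the report given $(S,y_S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
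The map $t\mapsto t\log(e/t)$ is concave and increasing on $[0,1]$, so $\Phi$ is a minimum of concave functions. The lower bound follows from $\log(e/f(a))\ge1$. For the upper bound take $c$ to be the mean of $f$. Terms with $f(a)\ge n^{-2}$ contribute at most $h\Var f$. The others contribute at most $(n+1)n^{-2}h\le2h/n$.

Using $c=c(f)$ for both $f$ and $g$, and $\E g=f$, gives
\[
\Phi(f)-\E\Phi(g)\ge\sum_{a:f(a)>0}(a-c)^2f(a)\,\E\,\omega\bigl(g(a)/f(a)\bigr),\qquad\omega(t)=t\log t-t+1.
\]
Here $\omega\ge0$, and $\omega(t)\ge\omega(1/2)>1/7$ for $t\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\emph{Step 1: A perturbation.} Given $\cG$, draw $\tilde x_i\sim f_i$ independently of each other and of $x$, and put $c_i=c(f_i)$. For a sign $\tau$ and a scale $s=2^j/n$ with $0\le j\le\log_2n$, consider the events
\[
B_i=\{s\le\tau(\tilde x_i-x_i)<2s,\ \ |\tilde x_i-c_i|\ge|x_i-c_i|\},\qquad P=\av{1_B}.
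\]
There are at most $h$ scales, and $x_i,\tilde x_i$ are exchangeable given $\cG$. Hence
\[
2u=\av{(\tilde x-x)^2}\le\sum_{s,\tau}8s^2P\le16h\max_{s,\tau}s^2P.
\]
Fix a maximizing pair $(s,\tau)$. Then
\begin{equation}
\label{eq:scale}
s^2P\ge\frac u{8h}>288\nu\bar\rho+1152^2\nu\ell^2.
\end{equation}

For $0\le\delta\le\delta_0$, toss an independent coin with success probability $\delta$ for each unit. Put $z_i=\tilde x_i$ if $B_i$ occurs and the coin succeeds, and $z_i=x_i$ otherwise. By the definition of $\rho$,
\[
\E\,\MSE_A(z)\le\bar\rho+\ell\,\E d(x,z)\le U:=\bar\rho+4\ell\delta_0s^2P.
\]
Let $\psi(\delta)=\E A(S,z_S)$, a polynomial in $\delta$. We have $|\psi(\delta)-\E\theta(z)|\le\sqrt U$. Moreover, $\E\theta(z)$ is affine in $\delta$, with slope of absolute value at least $sP$. By the mean value theorem there is a $\delta\in[\delta_0/2,\delta_0]$ with
\begin{equation}
\label{eq:slope}
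|\psi'(\delta)|\ge sP-4\sqrt U/\delta_0.
\end{equation}
Fix this $\delta$.

\emph{Step 2: The influence of one unit.} Obtain $S$ from $\cP$ by retaining each unit with a fair coin. For $a\in\cX$, let $D_i(a)$ be the change in $A$ when unit $i$ is added to $S\setminus\{i\}$ with value $a$, the other values being those of $z$, averaged over the fair coins. The function $D_i$ depends only on $\cP\setminus\{i\}$ and the values of $z$ there. Put $G_i=\nu D_i$.

Given $z$ and $\cP$, the estimator is a function of independent fair signs. Its inner product with the sign of $i\in\cP$ is $D_i(z_i)/2$. Bessel's inequality, applied to $A-\theta(z)$, gives
\[
\frac{2\lambda}{4}\sum_i\E D_i(z_i)^2\le U,\qquad\text{that is,}\qquad\av{G(z)^2}\le2\nu U.
\]
The perturbation coin of unit $i$ is independent of $G_i$, $x_i$, $\tilde x_i$ and $B_i$. As $\delta_0/2\le\delta\le1/2$, it follows that
\begin{equation}
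\label{eq:energy}
\av{G(x)^2}\le4\nu U,\qquad\av{1_BG(\tilde x)^2}\le4\nu U/\delta_0.
\end{equation}
Differentiating in the success probability of each perturbation coin, and using $\Prb(i\in S)=\lambda=\nu/N$, also gives
\begin{equation}
\label{eq:derivative}
\psi'(\delta)=\av{1_B\{G(\tilde x)-G(x)\}}.
\end{equation}

\emph{Step 3: Replacements must be recognizable.} Let $g_i$ be the law of $x_i$ given $\cG$, $\cP\setminus\{i\}$ and the values of $x$ on $\cP\setminus\{i\}$. Define
\[
K_i=\{g_i(\tilde x_i)<f_i(\tilde x_i)/2\},\qquad Q=\av{1_B1_K}.
\]
Condition on the information defining $g_i$, and on $\tilde x_j$ and the perturbation coins for all $j\ne i$. Then $G_i$, $f_i$ and $g_i$ are fixed, $x_i$ has law $g_i$, and $\tilde x_i$ has law $f_i$. Therefore
\[
\av{1_{K^c}G(\tilde x)^2}\le2\av{G(x)^2}\le8\nu U.
\]

Suppose that $Q\le\delta_0P$. Split the term $G(\tilde x)$ in \eqref{eq:derivative} according to $K_i$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
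\[
|\psi'(\delta)|\le\sqrt{8\nu UP}+\sqrt{4\nu UQ/\delta_0}+\sqrt{4\nu UP}\le7\sqrt{\nu UP}.
\]
Since $s\le1$, \eqref{eq:scale} implies $P\ge1/(\nu\delta_0^2)$, so that $4\sqrt U/\delta_0\le4\sqrt{\nu UP}$. Now \eqref{eq:slope} yields $sP\le12\sqrt{\nu UP}$, or
\[
s^2P\le144\nu U=144\nu\bar\rho+\tfrac12s^2P.
\]
This contradicts \eqref{eq:scale}. Hence $Q>\delta_0P$.

\emph{Step 4: Progress.} On $B_i$ we have $|\tilde x_i-c_i|\ge s/2$. The conditional mean of $g_i$ given $\cG$ is $f_i$, so Lemma~\ref{lem:potential} gives
\[
\av{\Phi(f)}-\av{\Phi(g)}\ge\tfrac17\av{(\tilde x-c)^21_K}\ge\frac{s^2Q}{28}\ge\frac{\delta_0u}{224h}.
\]
Finally $g_i$ is a conditional mean of $f_i^+$, so $\av{\Phi(f^+)}\le\av{\Phi(g)}$ by concavity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:debias}]
Fix a prior and observe $J=\lceil448h^3/\delta_0\rceil$ independent Bernoulli($2\lambda$) samples. Let $u_j$ and $\Phi_j$ be the values of $\av{\Var f}$ and $\av{\Phi(f)}$ after $j$ samples. The $u_j$ are non-increasing, and $u_*\ge\nu\ell^2\ge2/n$.

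Suppose that $u_J>u_*$. Then $\Phi_j\le2hu_j$ for all $j\le J$ by Lemma~\ref{lem:potential}. Lemma~\ref{lem:step} gives $\Phi_{j+1}\le\{1-\delta_0/(448h^2)\}\Phi_j$. Since $\Phi_0\le2h$ and $h\le en$,
\[
u_J\le\Phi_J\le2he^{-h}\le2/n\le u_*,
\]
a contradiction. So for every prior the posterior mean $\hat x$ satisfies $\E d(\hat x,x)=u_J\le u_*$.

The rules mapping the finitely many possible observations to $[0,1]^N$ form a compact convex set. The quantity
\[
\E\bigl[d(\hat x,x)-8h\nu\{288\rho(x)+1152^2\ell^2\}\bigr]
\]
is convex and continuous in the rule, and linear in the prior. By the minimax theorem, one rule satisfies
\begin{equation}
\label{eq:uniform}
\E_x\,d(\hat x,x)\le8h\nu\{288\rho(x)+1152^2\ell^2\}\qquad\text{for all }x\in\cX^N.
\end{equation}

For $y\in[0,1]^N$, let $x$ be its coordinatewise rounding to the nearest point of $\cX$. Then $d(y,z)\le2d(x,z)+1/n^2$ for every $z$. Lemma~\ref{lem:bernoulli} and \eqref{eq:local} give $\rho(x)\le R_L(y)+8L/n^2$.

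The union of the $J$ samples has a binomial size with mean at most $2J\nu=O(\Lambda^2Ln\log^3n)$. For $C_1$ large we have $\lfloor m/2\rfloor\ge4J\nu$, so this size exceeds $\lfloor m/2\rfloor$ with probability at most $e^{-2J\nu/3}\le1/n$. Given its size, the union is a simple random sample. Outside the exceptional event we can therefore generate the $J$ samples inside the learning sample of Algorithm~\ref{alg:debias}, and apply the rule \eqref{eq:uniform} to the rounded outcomes. On the exceptional event we predict zero. The predictions satisfy
\[
\E_y\,d(\hat y,y)\le2\,\E_xd(\hat x,x)+2d(x,y)+\frac1n=O(h\nu)\Bigl(R_L(y)+\frac{L^2}{n^2}\Bigr),
\]
which is \eqref{eq:learn}.

Given $\hat y$, the estimator $T^*$ has mean $\theta(y)$ and variance at most $2d(\hat y,y)/m$. For $C_1$ large its variance is thus at most $\{R_L(y)+L^2/n^2\}/(4L)$. Returning to the scale $[-1,1]$ proves \eqref{eq:var}.
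\end{proof}

\subsection{Lower bounds}

We use the notation of Section~\ref{sec:model}. Three lemmas are needed.

\begin{lemma}
\label{lem:graph}
Let $k\ge8$, $0<b\le1$, $\Delta=2k\lceil b^{-2}\rceil$, $j_0\ge2$ and $M\ge32j_0(350\Delta)^{4/(k-4)}$. The edges and signs can be chosen so that
\begin{enumerate}
\item[(a)] any $j\le j_0$ edges cover at least $3kj/4$ vertices, and
\item[(b)] $\bigl|\sum_es_e\chi_e(c)\bigr|\le b\,|\cE|$ for all $c\in[-1,1]^V$.
\end{enumerate}
\end{lemma}

In the next two lemmas the model is built from such a choice.

\begin{lemma}
\label{lem:estimator}
On $\cF$ we have $|\theta(y)|\le b/2$. For all $y\in[-1,1]^N$, Algorithm~\ref{alg:residual} has absolute bias at most $b/2$ and variance at most $k^2d(y,\cF)/r$.
\end{lemma}

\begin{lemma}
\label{lem:lower}
Let $\delta=1/(2\Delta)$, and let $m'$ be a positive integer with $5m'\le j_0$. Suppose that, on every $y\in\cF$, a strategy has absolute bias at most $\beta$, second moment $\E_yT^2\le\Gamma$ and expected sample size at most $m$, and observes more than $m'$ units with probability at most $\zeta$. Then
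\[
\delta/2-2\beta\le2\sqrt\Gamma\,\bigl(\sqrt\zeta+2\delta\sqrt m\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
For $t\le\Delta$ and $p\le k$, take independent uniform bijections $\varpi_{t,p}:\{1,\dots,M\}\to V_p$. Let edge $(t,a)$ consist of the vertices $\varpi_{t,p}(a)$, $p\le k$. Fix $j\le j_0$ edges and expose their $kj$ vertices in turn. Each repeats an earlier one with conditional probability at most $j/(M-j)\le2j/M$. More than $kj/4$ repeats therefore occur with probability at most
\[
2^{kj}(2j/M)^{kj/4}=(32j/M)^{kj/4}.
\]
There are at most $(e\Delta M/j)^j$ sets of $j$ edges. So (a) fails with probability at most
\[
\sum_{j\le j_0}\bigl\{32e\Delta(32j/M)^{k/4-1}\bigr\}^j\le\sum_{j\ge1}4^{-j}<1.
\]

Now take independent uniform signs. By Hoeffding's inequality, (b) fails for some $c\in\{-1,1\}^V$ with probability at most $2^{kM+1}e^{-b^2\Delta M/2}\le2^{kM+1}e^{-kM}<1$. The sum is affine in each coordinate of $c$, so the bound extends to $[-1,1]^V$.
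\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
On $\cF$ each block sums to zero, so $\theta(y)=\sum_es_e\chi_e(c)/(2|\cE|)$. For general $y$, let $\bar c_v\in[-1,1]$ be the average of $\sigma_iy_i$ over the block of $v$. Then
\[
\E_yZ_t=\theta(y)-\frac1{2|\cE|}\sum_es_e\chi_e(\bar c).
\]
The first two claims follow from (b).

Let $y^*\in\cF$ be closest to $y$, and put $w=y-y^*$ and $d=d(y,y^*)$. The replicate vanishes identically on $y^*$. A product of numbers in $[-1,1]$ is $1$-Lipschitz in each factor, so
\[
|Z_t|\le\tfrac12|w_e|+\tfrac12\sum_{p=1}^k|w_{i_p}|+\tfrac14(|w_{i_+}|+|w_{i_-}|),
\]
where $i_p$ is the unit drawn for the vertex of $e$ in $V_p$. The unit $e$ is uniform on $N/2$ units, each $i_\pm$ is uniform on $N/4$ units, and the $i_p$ are uniform on disjoint sets of $N/(2k)$ units. Hence $\E w_e^2\le2d$, $\E w_{i_\pm}^2\le4d$ and $\sum_p\E w_{i_p}^2\le2kd$. By the Minkowski and Cauchy--Schwarz inequalities,
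\[
(\E Z_t^2)^{1/2}\le\Bigl(\frac{1+k}{\sqrt2}+1\Bigr)\sqrt d\le k\sqrt d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Step 1: Two priors.} Let $P_0$ be the uniform law of $c\in\{-1,1\}^V$. Let $P_\delta$ have density
\begin{equation}
\label{eq:density}
\prod_{v\in V_1}\Bigl(1+\delta\sum_{e\ni v}s_e\chi_e(c)\Bigr)
\end{equation}
relative to $P_0$. The factor of $v$ is at least $1/2$, involves no other vertex of $V_1$, and averages to one over $c_v$. So this is a probability density. The edges are distinct by (a), whence $\E_\delta[s_e\chi_e]=\delta$. Thus $\E_0\theta=0$ and $\E_\delta\theta=\delta/2$, and
\begin{equation}
\label{eq:shift}
\E_\delta T-\E_0T\ge\delta/2-2\beta.
\end{equation}

\emph{Step 2: Revealing more.} Stop the strategy if it attempts to observe more than $m'$ units. When it observes a unit, reveal the states of the at most $k$ vertices that determine its outcome. Let $W$ be the set of revealed vertices. After each observation, repeat the following \emph{closure step} for as long as possible: take an edge that is not contained in $W$ but has at least $k/2$ vertices in $W$, and reveal its other vertices. All states are revealed one at a time, in an order determined by the strategy's randomization and the states already revealed.

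After $t$ observations, $1\le t\le m'$, the set $W$ contains at most $4t$ edges. Otherwise consider the first step after which it contains $4t+1$ edges. Each closure step completes a new edge, so at most $4t+1$ of them have been made. Then
\[
|W|\le kt+(4t+1)k/2<3k(4t+1)/4,
\]
contrary to (a). Each observation or closure step adds at most one vertex of $V_1$, so also $|W\cap V_1|\le5t\le j_0$. From now on $W$ is the final revealed set.

\emph{Step 3: The likelihood ratio.} Given the strategy's randomization, the likelihood ratio of the revealed data is the average of \eqref{eq:density} over the hidden states. The factors of hidden vertices of $V_1$ average to one. Expanding the other factors gives terms indexed by sets of at most $j_0$ edges.

Suppose that such a term has $j\ge1$ edges not contained in $W$. By (a), at least $2(3kj/4)-kj=kj/2$ vertices lie in exactly one of these $j$ edges. Each of the edges has fewer than $k/2$ vertices in $W$. So some hidden vertex occurs exactly once in the term, and the term averages to zero. The likelihood ratio is therefore
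\[
\prod_{v\in V_1}(1+X_v),\qquad X_v=\delta\sum_{e\ni v,\ e\subset W}s_e\chi_e(c),\qquad|X_v|\le\tfrac12.
\]

For any nonempty $I\subset V$,
\begin{equation}
\label{eq:fresh}
\E_0\Bigl[1\{I\subset W\}\prod_{v\in I}c_v\Bigr]=0,
\end{equation}
because the last state of $I$ to be revealed is a fair sign given the past. Hence $\E_0X_v=0$. For distinct edges $e,e'$, (a) gives $|e\cap e'|\le k/2$. By closure, both edges lie in $W$ exactly when their symmetric difference does. So \eqref{eq:fresh} also removes all cross terms in $\E_0X_v^2$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence between the two laws of the revealed data and the randomization satisfies
\[
\mathrm{KL}(P_0\|P_\delta)\le\sum_v\E_0X_v^2=\delta^2\,\E_0\#\{e:e\subset W\}\le4m\delta^2.
\]

\emph{Step 4: Bias and variance.} Let $T'=T$ if the strategy was not stopped, and $T'=0$ otherwise. Under either prior, $|\E T-\E T'|\le\sqrt{\Gamma\zeta}$. Let $p_0,p_\delta$ be densities of the two laws in Step~3. By the Cauchy--Schwarz inequality and $\int(\sqrt{p_0}-\sqrt{p_\delta})^2\le\mathrm{KL}$,
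\[
|\E_\delta T'-\E_0T'|\le\Bigl\{2\int T'^2(p_0+p_\delta)\Bigr\}^{1/2}\mathrm{KL}^{1/2}\le4\delta\sqrt{\Gamma m}.
\]
Combining these bounds with \eqref{eq:shift} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Decreasing $b$ if necessary, assume that $b^2\le10^{-4}/m_0$. Apply Lemma~\ref{lem:graph} with $k=8$, $j_0=20\Delta^2$ and $M=11200\,\Delta j_0$. With $r=\lfloor n/11\rfloor\ge n/22$, Lemma~\ref{lem:estimator} gives (i).

For (ii), take $\beta=\delta/20$ and $m'=4\Delta^2=\delta^{-2}$. By Markov's inequality we may use $\zeta=m\delta^2$. Lemma~\ref{lem:lower}, with $\Gamma=\max_{\cF}\E_yT^2$, gives $0.4\,\delta\le6\delta\sqrt{\Gamma m}$, so $\Gamma\ge1/(225m)$. On $\cF$ we have $|\E_yT|\le b/2+\beta\le b$. Hence
\[
\max_{y\in\cF}\Var_y(T)\ge\frac1{225m}-b^2\ge\frac1{250m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intermediate}]
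Put $b=1/(\Lambda n)$. Let $k\ge8$ be the least integer for which $\Delta=2k\lceil b^{-2}\rceil$ satisfies $(350\Delta)^{4/(k-4)}\le2$. Let $\mu$ be the least positive integer with $k\Lambda n\,2^\mu/\mu!\le b^2$, and put $t_0=\lceil\log((k+2)n/b^2)\rceil$. All of $k$, $\mu$ and $t_0$ are $O(H)$. Set
\[
r=\Bigl\lfloor\frac{n}{1+(k+2)t_0}\Bigr\rfloor,\qquad M=\Bigl\lfloor\frac{\Lambda r}{12\mu}\Bigr\rfloor,\qquad j_0=\lfloor M/64\rfloor.
\]
For $C$ large, $r\ge c_0n/H^2$, $M\ge r$ and $j_0\ge\max\{2,\,c_0\Lambda n/H^3\}$, with an absolute constant $c_0>0$. Lemma~\ref{lem:graph} applies.

We implement Algorithm~\ref{alg:residual} by a $\Lambda$-bounded design. The first $r$ draws are the uniform edge units, with selection probabilities $2/N$. Choose the $r$ uniform vertices as well. This fixes $q=(k+2)r$ requests, each for a uniform unit from a block or half-block.

A replicate involves a given vertex with probability at most $2/M$, and makes at most three requests to it. Some vertex is involved in $\mu$ or more replicates with probability at most
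\[
kM\binom r\mu(2/M)^\mu\le b^2.
\]
In that case make the remaining draws uniformly and report zero.

Otherwise make each of the remaining $n-r\ge qt_0$ draws from the equal mixture of the $q$ requests. Each unit has selection probability at most
\[
\frac{3\mu}{q}\cdot\frac{2k}{\Delta}=\frac{12\mu kM}{qN}\le\frac\Lambda N.
\]
After each draw, generate the identity of the mixture component from its conditional law. Some request is never served with probability at most $qe^{-t_0}\le b^2$, and then we report zero. If all are served, use the first draw for each and report the value of Algorithm~\ref{alg:residual}.

This estimator can be coupled with Algorithm~\ref{alg:residual} so that they agree except with probability $2b^2$. On the exceptional event its error is at most one. Lemma~\ref{lem:estimator} gives
\[
\MSE(y)\le\frac{b^2}4+\frac{k^2}{r}\,d(y,\cF)+2b^2,
\]
which is the first claim.

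For $C$ large, $m\le\Lambda n/(CH^3)$ implies $5m\le j_0$, and we may take $m$ to be an integer. Lemma~\ref{lem:lower}, with $m'=m$ and $\beta=\zeta=0$, gives $\max_{\cF}\E_yT^2\ge1/(64m)$. Subtracting $\theta(y)^2\le b^2/4$ leaves at least $1/(100m)$, because $m\le\Lambda n$ and $\Lambda n\ge45$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aronow and Lopatto(2026)]{Aronow2026}
Aronow, P.~M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

\bibitem[Benabbas et~al.(2012)]{Benabbas2012}
Benabbas, S., Georgiou, K., Magen, A., and Tulsiani, M. (2012). SDP gaps from pairwise independence. \emph{Theory of Computing}, 8:269--289.

\bibitem[Breidt and Opsomer(2017)]{Breidt2017}
Breidt, F.~J. and Opsomer, J.~D. (2017). Model-assisted survey estimation with modern prediction techniques. \emph{Statistical Science}, 32:190--205.

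\bibitem[Cassel et~al.(1976)]{Cassel1976}
Cassel, C.~M., S\"arndal, C.~E., and Wretman, J.~H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika}, 63:615--620.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{Derumigny2023}
Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics}, 51:1510--1533.

\bibitem[Godambe and Joshi(1965)]{Godambe1965}
Godambe, V.~P. and Joshi, V.~M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \emph{Annals of Mathematical Statistics}, 36:1707--1722.

\bibitem[Grigoriev(2001)]{Grigoriev2001}
Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259:613--622.

\bibitem[Haghtalab et~al.(2021)]{Haghtalab2021}
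Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. In \emph{Proceedings of FOCS}.

\bibitem[Imberg et~al.(2022)]{Imberg2022}
Imberg, H., Yang, X., Flannagan, C., and B\"argman, J. (2022). Active sampling: A machine-learning-assisted framework for finite population inference with optimal subsamples. arXiv:2212.10024.

\bibitem[Klaassen(1987)]{Klaassen1987}
Klaassen, C.~A.~J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics}, 15:1548--1562.

\bibitem[Liu and Brown(1993)]{Liu1993}
Liu, R.~C. and Brown, L.~D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Annals of Statistics}, 21:1--13.

\bibitem[Maurer and Pontil(2009)]{Maurer2009}
Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In \emph{Proceedings of COLT}.

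\bibitem[Montanari(2008)]{Montanari2008}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403.

\bibitem[Raghavendra and Tan(2012)]{Raghavendra2012}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA}.

\bibitem[Rhee and Glynn(2015)]{Rhee2015}
Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63:1026--1043.

\bibitem[Sanguiao Sande and Zhang(2021)]{Sande2021}
Sanguiao Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \emph{Sankhy\=a A}, 83:714--744.

\bibitem[Schoenebeck(2008)]{Schoenebeck2008}
Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{Proceedings of FOCS}.

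\bibitem[Wu et~al.(2026)]{Wu2026}
Wu, S., Nair, Y., Maechler, A., and Cand\`es, E.~J. (2026). Pro-active inference. arXiv:2610.34681.

\bibitem[Zhang et~al.(2026)]{Zhang2026}
Zhang, L.-C., Tam, S.-M., Sanguiao-Sande, L., Yung, W., and Holmberg, A. (2026). On design-unbiased algorithmic machine learning. arXiv:2606.28795.

\bibitem[Zrnic and Cand\`es(2024)]{Zrnic2024}
Zrnic, T. and Cand\`es, E.~J. (2024). Active statistical inference. In \emph{Proceedings of ICML}.

\end{thebibliography}

\end{document}
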